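# Optimal Gradient Clipping for Streaming Heavy-Tailed Statistical Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which map should be used to clip a heavy-tailed gradient. For noise covariance at most $\Sigma$, the best known guarantees for clipped SGD have leading term $\sqrt{(\mathrm{Tr}\,\Sigma+\sqrt{\mathrm{Tr}\,\Sigma\,\|\Sigma\|_2}\,\ln(1/\delta))/T}$, and the geometric mean in this bound comes from the bias of norm clipping. We show that the smallest worst-case bias of any map into a ball of radius $\Gamma\ge\frac12\sqrt{\mathrm{Tr}\,\Sigma}$ is exactly $\|\Sigma\|_F/(4\Gamma)$. A closed-form map, *ridge clipping*, attains this value by changing the direction of large gradients.

Ridge-clipped SGD has leading term $\sqrt{(\mathrm{Tr}\,\Sigma+\nu(\Sigma)\ln(1/\delta))/T}$ for Lipschitz convex, smooth convex and smooth strongly convex objectives, where $\nu(\Sigma)\le\|\Sigma\|_F$ is an explicit function of the spectrum. For every $\Sigma$, the coefficient $\nu(\Sigma)$ is optimal up to universal constants among all mean estimators that average a fixed transformation of the samples. It is also optimal among constant-step SGD methods with a sign-equivariant nonlinearity. In particular, clipping is truly sub-Gaussian exactly when $\nu(\Sigma)\lesssim\|\Sigma\|_2$.

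## 1 Introduction

Many streaming estimation problems amount to minimizing a convex risk $F(x)=\mathbb E f(x;\xi)$ with one stochastic gradient per step. When gradients have only two moments, the usual safeguard is to rescale each one to norm at most $\Gamma$. Das, Nagaraj, Pal, Suggala and Varshney [1] showed that this method separates the dimension from the confidence level much better than was known. They asked whether estimators of the clipped mean type can be truly sub-Gaussian.

Their analysis and its refinements tune the threshold and take the clipping map as given. We optimize over the map.

### 1.1 The Cost of Confidence under Clipping

With $T$ Gaussian samples of covariance $\Sigma$, the sample mean has squared error of order $(\mathrm{Tr}\,\Sigma+\|\Sigma\|_2\ln(1/\delta))/T$ at confidence $1-\delta$. In [1], the coefficient $\|\Sigma\|_2$ is replaced by
$$N(\Sigma):=\sqrt{\mathrm{Tr}\,\Sigma\,\|\Sigma\|_2}.$$
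This comes from balancing a bias of order $N(\Sigma)/\Gamma$ against fluctuations of order $\Gamma\ln(1/\delta)/T$.

The bias has a simple cause. Many low-variance coordinates can jointly make a gradient large. Norm clipping then also shrinks the high-variance coordinates, where a rare event can carry much more of the mean. A better map should shrink the low-variance coordinates first.

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\Sigma$. We show that the optimal coefficient is the unique solution $\nu=\nu(\Sigma)\ge\lambda_1$ of
$$\nu^2=\sum_{i=1}^d\frac{\lambda_i^2}{\ln^2(e\nu/\lambda_i)}.\tag{1}$$
The right side decreases in $\nu$. Comparing the two sides at $\lambda_1$ and at $\|\Sigma\|_F$ gives
$$\|\Sigma\|_2\le\nu(\Sigma)\le\|\Sigma\|_F\le N(\Sigma).$$
For $\Sigma=I$ we have $\nu\asymp\sqrt d/\ln(ed)$. For $\lambda_i=i^{-a}$ with fixed $a\in(1/2,1)$, we have $N\asymp d^{(1-a)/2}$ but $\nu\asymp1$, so the entire polynomial gap to the sub-Gaussian rate disappears.

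### 1.2 Related Work

**Table 1.** The coefficient $c$ in the leading noise term $\sqrt{(\mathrm{Tr}\,\Sigma+c\ln(1/\delta))/T}$, where $d_{\rm eff}=\mathrm{Tr}\,\Sigma/\|\Sigma\|_2$.

| Method | Coefficient | Knowledge of the noise |
|---|---|---|
| Clipped SGD [4] | $\mathrm{Tr}\,\Sigma$ | scalar bounds |
| Clipped SGD [1] (with an extra $\ln\ln T$), [3] | $N(\Sigma)$ | $\mathrm{Tr}\,\Sigma$ and $\lambda_1$ |
| **Ours**, design (C) | $N(\Sigma)/\ln(ed_{\rm eff})$ | $\mathrm{Tr}\,\Sigma$ and $\lambda_1$ |
| **Ours**, design (A) | $\nu(\Sigma)$ | $\Sigma$ |
| **Lower bounds** (Theorems 4 and 5) | $\nu(\Sigma)$ | $\Sigma$ |

**Clipped SGD.** High-probability bounds were proved with minibatches by Gorbunov et al. [5] and with batch size one by Tsai et al. [4]. The closest results to ours are those of [1], whose bias estimate builds on Catoni and Giulini [2], and of Liu [3]. For nonsmooth objectives, Liu removes the $\ln\ln T$ of [1] by a scalar martingale argument and treats fewer than two moments. We follow his scalar approach, and we use the induction on the distance to the optimum found in [1, 5]. Whitehouse et al. [6] study norm clipping in smooth Banach spaces.

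**Unrestricted algorithms.** Batch mean estimators attain the sub-Gaussian rate [7, 8], and Zhang et al. [9] give matching statistical upper and lower bounds for nonsmooth convex optimization. Our question concerns what a fixed map, applied once to each sample, can achieve.

**Other clipping maps.** Hampel's theory [10] optimizes over bounded influence functions, with variance at a parametric model as the criterion. AdaCliP [11] clips in rescaled coordinates, which still multiplies the centered gradient by a scalar. Jakovetić et al. [12] analyze general nonlinearities under symmetric noise. We know of no earlier solution to the bias problem studied here.

### 1.3 Contributions

**An Exactly Optimal Map.** We compute the least worst-case bias, including its constant, for arbitrary maps, for direction-preserving maps and for coordinatewise maps.

**Sharper Rates for Clipped SGD.** We replace $N(\Sigma)$ by $\nu(\Sigma)$ for all three classes of objectives in [1], with batch size one. When only $\mathrm{Tr}\,\Sigma$ and $\|\Sigma\|_2$ are known, we still gain a factor $\ln(ed_{\rm eff})$.

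**Matching Lower Bounds.** We show that $\nu(\Sigma)$ is necessary for every $\Sigma$, even if the map is unbounded. This answers the question of [1] for averages of a fixed transformation.

## 2 Notation and Organization

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Throughout, $\Sigma\succ0$ has eigenpairs $(\lambda_i,e_i)$, and $x^{(i)}=\langle x,e_i\rangle$. We fix $\delta\in(0,1/10]$ and put $L=\ln(2/\delta)$. A map is *direction-preserving* if $\psi(x)$ is always a scalar multiple of $x$. All maps are measurable.

Sections 3–5 give the setting and results. Sections 6 and 7 present the main inequality and explain its use. The remaining proofs are in the appendices.

## 3 Background and Problem Formulation

Let $F$ be convex on a closed convex set $\mathcal C$, with minimizer $x^*$. The initial point $x_1\in\mathcal C$ satisfies $\|x_1-x^*\|\le D$. An oracle uses a fresh sample to return $g(x;\xi)$, whose mean $\nabla F(x)$ is a subgradient.

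**Assumption 1 (Second Moment).** For some $\alpha\ge0$ and all $x\in\mathcal C$,
$$\mathrm{Cov}[g(x;\xi)]\preceq(1+\alpha\|x-x^*\|^2)\Sigma.$$

The case $\alpha=0$ is the bounded second moment assumption of [1]. The general case is a matrix form of their quadratic growth model.

**Assumption 2 (Gradient Growth).** For all $x\in\mathcal C$,
$$\|\nabla F(x)\|^2\le G^2+M(F(x)-F(x^*)).$$

Lipschitz objectives satisfy this with $M=0$. Convex $(M/2)$-smooth objectives on $\mathbb R^d$ with $\nabla F(x^*)=0$ satisfy it with $G=0$. Since $F(x)-F(x^*)\le\|\nabla F(x)\|\|x-x^*\|$, it implies
$$\|\nabla F(x)\|\le G+M\|x-x^*\|.\tag{2}$$

We measure the quality of a bounded map $\psi:\mathbb R^d\to\mathbb R^d$ by
$$\mathrm{bias}(\psi;\Sigma)=\sup\big\{\|\mathbb E[X-\psi(X)]\|:\ \mathbb E XX^\top\preceq\Sigma\big\}.$$

## 4 Results

**Definition 1 (Ridge Clipping).** Let $H\succ0$ have eigenpairs $(h_i,f_i)$, choose weights $\ell_i\ge1$, and put $W=\sum_i h_i\ell_i^{-2}f_if_i^\top$. Define
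$$\mathsf{rclip}(g)=H(H+\theta(g)I)^{-1}g,\qquad \theta(g)=\frac{g^\top Wg}{4\Gamma^2}\,\mathbf 1\{\|g\|>\Gamma\}.$$

The inequality $h^2/(h+\theta)^2\le h/(4\theta)$ shows that, for every $g$,
$$\sum_i\ell_i^{-2}\langle f_i,\mathsf{rclip}(g)\rangle^2\le\Gamma^2.\tag{3}$$

**Algorithm 1 (Ridge-Clipped SGD).** For $t=1,\dots,T$, set
$$x_{t+1}=\Pi_{\mathcal C}\big(x_t-\eta_t\,\mathsf{rclip}(g(x_t;\xi_t))\big).$$
Output the last iterate $x_{T+1}$ or the average $\hat x_T=T^{-1}\sum_{t\le T}x_t$.

Clipping takes $O(d)$ time and memory when $H$ is diagonal. For general $H$ it also needs read-only access to the eigenbasis.

### 4.1 The Optimal Clipping Map

**Theorem 1 (Minimax Bias).** Let $4\Gamma^2\ge\mathrm{Tr}\,\Sigma$, and let $\psi$ range over maps with $\sup_x\|\psi(x)\|\le\Gamma$.

(a) The minimum of $\mathrm{bias}(\psi;\Sigma)$ equals $\|\Sigma\|_F/(4\Gamma)$. Ridge clipping with $H=\Sigma$ and all $\ell_i=1$ attains it.

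(b) Over direction-preserving maps the minimum equals $N(\Sigma)/(4\Gamma)$, and norm clipping attains it. This is also the minimum over all maps of $\sup_U\mathrm{bias}(\psi;U\Sigma U^\top)$, where $U$ ranges over orthogonal matrices.

(c) If $4\Gamma^2\ge d\,\mathrm{Tr}\,\Sigma$, the minimum over maps acting separately on each coordinate $x^{(i)}$ equals $\mathrm{Tr}\,\Sigma/(4\Gamma)$.

Part (b) shows that the bias estimate of [1] has the right order for every $\Sigma$. Improving it requires both changing directions and knowing something about the eigenvectors.

### 4.2 Smooth Strongly Convex Objectives

Call $(H,\ell,v)$ *admissible* if
$$\Sigma\preceq H,\qquad 1\le\ell_i\le\min\{\sqrt L,\ln(ev/h_i)\},\qquad \mathrm{Tr}(W\Sigma)\le v^2,\qquad \mathrm{Tr}\,\Sigma\le vL.$$
These conditions force $H\preceq vI$. The following three designs are admissible.

- **(A) Known $\Sigma$.** Take $H=\Sigma$, $\ell_i=\min\{\sqrt L,\ln(e\nu/\lambda_i)\}$ and $v=\nu+\mathrm{Tr}\,\Sigma/L$. By (1), $\mathrm{Tr}(W\Sigma)\le\nu^2+\nu\,\mathrm{Tr}\,\Sigma/L\le v^2$.
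- **(B) A known upper bound $H\succeq\Sigma$.** Take $\ell_i=1$ and any $v\ge\|H\|_2+\sqrt{\mathrm{Tr}(H\Sigma)}+\mathrm{Tr}\,\Sigma/L$.
- **(C) Known $\mathrm{Tr}\,\Sigma$ and $\lambda_1$.** Let $\nu_0\ge\lambda_1$ solve $\nu_0\ln(e\nu_0/\lambda_1)=N(\Sigma)$, so that $\nu_0\asymp N(\Sigma)/\ln(ed_{\rm eff})$. Take $H=\lambda_1I$, $\ell_i=\min\{\sqrt L,\ln(e\nu_0/\lambda_1)\}$ and $v=\nu_0+\mathrm{Tr}\,\Sigma/L$. The check is the same as in (A).

All our upper bounds on error hold for any admissible design. Under (A), $vL=\mathrm{Tr}\,\Sigma+\nu(\Sigma)\ln(2/\delta)$.

**Theorem 2 (Smooth Strongly Convex Objectives).** Let $F$ be $\mu$-strongly convex, and let Assumptions 1 and 2 hold with $G=0$ and $M\ge\mu$. Run Algorithm 1 with
$$\gamma=\frac{40^2ML^2}{\mu}+\frac{800^2\alpha vL}{\mu^2},\qquad \eta_t=\frac2{\mu(t+\gamma)},\qquad \Gamma=\max\Big\{\sqrt{\frac{2Tv}{L}},\ \frac{\mu\gamma D}{L}\Big\}.$$
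With probability at least $1-\delta$,
$$\|x_{T+1}-x^*\|\lesssim\frac{\gamma D}{T+\gamma}+\frac1\mu\sqrt{\frac{vL}{T+\gamma}}.$$

**Comparison to Prior Works.** Theorem 1 of [1] has $N(\Sigma)\ln(\ln T/\delta)$ where design (A) has $\nu(\Sigma)L$. Its offset $\gamma$ also has terms superlinear in the condition number, whereas ours is linear when $\alpha=0$.

### 4.3 Beyond Strong Convexity

**Theorem 3 (Smooth or Lipschitz Convex Objectives).** Let Assumptions 1 and 2 hold with $\alpha=0$. Run Algorithm 1 with
$$\Gamma=\max\big\{\sqrt{Tv/L},\ 4L(G+2MD)\big\},\qquad \eta_t=\eta=\min\Big\{\frac1{2M},\frac D{2G\sqrt T},\frac D{160\Gamma L}\Big\}.$$
With probability at least $1-\delta$,
$$F(\hat x_T)-F(x^*)\lesssim D\sqrt{\frac{G^2+vL}{T}}+\frac{(GD+MD^2)L^2}{T}.$$

Call $\psi$ *sign-equivariant* if it commutes with each reflection $x^{(i)}\mapsto-x^{(i)}$. Examples are norm clipping, normalization, coordinatewise clipping in the eigenbasis, and design (A), each multiplied by any step size or diagonal preconditioner.

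**Theorem 4 (Lower Bound for Nonlinear SGD).** Suppose the confidence term dominates, in the sense that $\mathrm{Tr}\,\Sigma\le\nu L/80$. Let $G,D>0$, and let $T$ be sufficiently large in terms of $\Sigma,G,\delta$. For every sign-equivariant $\psi$ there are a convex $G$-Lipschitz $F$ on $\mathbb R^d$, a minimizer with $\|x^*\|\le D$, and an oracle with covariance at most $\Sigma$, such that the iteration $x_1=0$, $x_{t+1}=x_t-\psi(g(x_t;\xi_t))$ satisfies
$$F(\hat x_T)-F(x^*)\gtrsim D\sqrt{\nu L/T}$$
with probability greater than $\delta$.

## 5 Applications to Streaming Heavy-Tailed Estimation

### 5.1 Mean Estimation

Let $\mathcal P$ be the set of laws with covariance at most $\Sigma$ and mean $m$ satisfying $\|m\|\le G$. For any map $\psi$, possibly depending on $(\Sigma,G,T,\delta)$, put $\hat m_\psi=T^{-1}\sum_{t\le T}\psi(X_t)$. Let $r(\psi)$ be the smallest $r$ such that $\mathbb P(\|\hat m_\psi-m\|>r)\le\delta$ for i.i.d. samples from every law in $\mathcal P$.

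**Theorem 5 (The Rate of Clipped Means).** With $\Gamma=\max\{\sqrt{Tv/L},4LG\}$,
$$r(\mathsf{rclip})\lesssim\sqrt{vL/T}+GL^2/T.$$
Conversely, suppose $T\ge\max\{L^2,\ 16L\,\mathrm{Tr}\,\Sigma/G^2\}$.

(a) Every map satisfies $r(\psi)^2\gtrsim(\mathrm{Tr}\,\Sigma+\nu L)/T$.

(b) Every direction-preserving map satisfies $r(\psi)^2\gtrsim\big(\mathrm{Tr}\,\Sigma+N(\Sigma)L/\ln(ed)\big)/T$.

Thus, for all sufficiently large $T$,
$$\inf_\psi r(\psi)\asymp\sqrt{\frac{\mathrm{Tr}\,\Sigma+\nu(\Sigma)\ln(1/\delta)}T}.$$
This is sub-Gaussian at every confidence level if and only if $\nu(\Sigma)\lesssim\|\Sigma\|_2$. Part (b) shows that on the power-law spectra of Section 1.1, no choice of threshold lets norm clipping match ridge clipping.

### 5.2 Regression

**Corollary 1 (Logistic and LAD Regression).** Let $F(x)=\mathbb E\,\phi(\langle x,z\rangle,y)$ be finite, where $\phi$ is convex and 1-Lipschitz in its first argument and $\mathbb Ezz^\top\preceq\Sigma$. With design (A), with probability at least $1-\delta$,
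$$F(\hat x_T)-F(x^*)\lesssim D\sqrt{(\mathrm{Tr}\,\Sigma+\nu L)/T}+D\sqrt{\lambda_1}\,L^2/T.$$

*Proof.* The stochastic gradient is $z$ times a scalar in $[-1,1]$. Hence $\mathbb Egg^\top\preceq\Sigma$ and $\|\nabla F\|^2\le\lambda_1$. Apply Theorem 3 with $M=0$. ∎

**Corollary 2 (Linear Regression).** Let $y=\langle x^*,z\rangle+\epsilon$, with $\mathbb E[\epsilon|z]=0$, $\mathbb E[\epsilon^2|z]\le\sigma^2$ and $\mathbb Ezz^\top=S\succ0$. Suppose $\mathbb E\langle z,u\rangle^4\le C_4(u^\top Su)^2$ for all $u$. Then Theorem 2 applies to the squared loss, with leading term
$$\frac{\sigma}{\lambda_{\min}(S)}\sqrt{\frac{\mathrm{Tr}\,S+\nu(S)L}{T+\gamma}}.$$

*Proof.* By Cauchy–Schwarz, $\mathbb Egg^\top\preceq(\sigma^2+C_4\|S\|_2\|x-x^*\|^2)S$. Take $\Sigma=\sigma^2S$, $\alpha=C_4\|S\|_2/\sigma^2$, $\mu=\lambda_{\min}(S)$ and $M=2\|S\|_2$. ∎

## 6 Moment Bounds for a Random Resolvent

Ridge clipping removes the vector $Q_\theta g$, where $Q_\theta=\theta(H+\theta I)^{-1}$. The difficulty is that $\theta$ depends on $g$, so the covariance bound cannot be applied in the direction $Q_\theta u$. The next lemma allows arbitrary dependence. Its second part is a square-function argument in the style of Stein [13].

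**Lemma 1 (Random Resolvent).** Let $\mathbb Enn^\top\preceq sH$, and let $\theta\ge0$ be any random variable on the same space. For every fixed $u$,
$$\mathbb E|\langle u,Q_\theta n\rangle|\le\tfrac12\|u\|\sqrt{s\,\mathbb E\theta},\qquad \mathbb E\langle u,Q_\theta n\rangle^2\le s\|u\|\,\|Hu\|.$$

*Proof.* Put $\varphi(r)=\langle u,e^{-rH}n\rangle$ for $r\ge0$. We have $Q_0=0$, and for $\theta>0$,
$$\langle u,Q_\theta n\rangle=\int_0^\infty\theta e^{-\theta r}\varphi(r)\,dr.\tag{4}$$
For fixed $r$ the direction $e^{-rH}u$ is deterministic, so
$$\mathbb E\|\varphi\|_{L^2}^2\le s\int_0^\infty u^\top He^{-2rH}u\,dr=\frac s2\|u\|^2 .$$
Replacing $u$ by $Hu$ gives $\mathbb E\|\varphi'\|_{L^2}^2\le\frac s2\|Hu\|^2$.

The absolute value of (4) is at most $\sqrt{\theta/2}\,\|\varphi\|_{L^2}$. Its square is at most $\sup_r\varphi(r)^2\le2\|\varphi\|_{L^2}\|\varphi'\|_{L^2}$, because $\varphi$ vanishes at infinity. Take expectations in both bounds and apply Cauchy–Schwarz. ∎

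## 7 Proof Sketch

For $H=\Sigma$ and $\ell_i=1$, we have $\mathbb E\theta\le\mathrm{Tr}(\Sigma^2)/(4\Gamma^2)$. Lemma 1 then gives the bias $\|\Sigma\|_F/(4\Gamma)$.

The logarithms in (1) appear because large jumps in a low-variance direction are very rare. We can allow jumps of size $\Gamma\ln(e\nu/\lambda_i)$ in direction $i$ and still control the exponential moment at scale $1/\Gamma$. Two scalar supermartingales then control SGD.

The lower bounds reverse this argument. A burst of about $L/\ln(e\nu/\lambda_i)$ spikes along $e_i$ has probability greater than $\delta$, so an accurate method must shrink such spikes. A law that places spikes on all axes then makes the resulting biases add in squares.

## 8 Conclusion and Limitations

We determined the minimax bias of clipping and the best confidence term for fixed clipping maps. The full gain requires a known matrix bound on the covariance. Theorem 1(b) shows that knowing the spectrum alone cannot reduce the bias. Our lower bounds do not cover momentum, time-varying maps or maps learned from the stream, and Theorem 4 assumes sign-equivariance. The optimal map in other norms, or under fewer than two moments, remains open.

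## A Preliminaries

Fix an admissible design and put $R=40\Gamma L$.

**Lemma 2 (One Clipped Gradient).** Let $g$ have mean $m$, with $\|m\|\le\Gamma/(4L)$, and covariance at most $s\Sigma$. Put $\zeta=\mathsf{rclip}(g)-m$ and $q=sv/\Gamma^2$. For all $\|u\|\le1$,
$$\mathbb E\,e^{\langle u,\zeta\rangle/(2\Gamma)}\le e^{19q},\qquad \mathbb E\,e^{\|\zeta\|^2/(2\Gamma^2L)}\le e^{2q}.$$

*Proof.* Write $n=g-m$, $\theta=\theta(g)$, $A=\{\|g\|>\Gamma\}$ and $Y=\langle u,\zeta\rangle/(2\Gamma)$. Then
$$\zeta=(I-Q_\theta)n-Q_\theta m,\qquad \|Q_\theta m\|\le\|m\|\mathbf 1_A .$$
On $A$ we have $\|n\|>3\Gamma/4$. Since $\mathbb E\|n\|^2\le svL$, this gives $\mathbb P(A)\le2qL$. Hence $\|m\|\mathbb P(A)\le q\Gamma/2$ and $\|m\|^2\mathbb P(A)\le sv/8$.

*First two moments.* Using $\mathrm{Tr}(W\Sigma)\le v^2$ and $W\preceq vI$,
$$\mathbb E\theta\le\frac{sv^2+v\|m\|^2\mathbb P(A)}{2\Gamma^2}\le qv.$$
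Lemma 1 gives $\mathbb E|\langle u,Q_\theta n\rangle|\le q\Gamma/2$, and therefore $\mathbb EY\le q/2$. The second moments of $\langle u,n\rangle$, $\langle u,Q_\theta n\rangle$ and $\langle u,Q_\theta m\rangle$ are at most $sv$, $sv$ and $sv/8$. Minkowski's inequality gives $\mathbb EY^2\le3q/2$.

*Tail.* For real $j\ge1$, split $u=u'+u''$, where $u'$ is the component along the $f_i$ with $\ell_i\le j$. By (3), $|\langle u',\mathsf{rclip}(g)\rangle|\le j\Gamma$. Thus
$$\langle u,\zeta\rangle\le j\Gamma+2\|m\|+|\langle u'',(I-Q_\theta)n\rangle| .$$
If $\ell_i>j$, admissibility gives $h_i\le ve^{1-j}$. By Lemma 1, the last term therefore has second moment at most $4sve^{1-j}$. Since $2\|m\|\le\Gamma/2$, Chebyshev's inequality with $j=2y-2$ yields
$$\mathbb P(Y>y)\le\tfrac{16}9\,q\,e^{3-2y}\le36qe^{-2y}\qquad(y\ge3/2).$$
Integration gives $\mathbb E[e^Y;Y>3/2]\le72e^{-3/2}q\le17q$. The first claim follows from
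$$e^Y\le1+Y+Y^2+e^Y\mathbf 1\{Y>3/2\}.$$

*Squared norm.* By (3) and $\ell_i\le\sqrt L$, we have $\|\zeta\|^2\le2\Gamma^2L$. Also $\|\zeta\|\le\|n\|+\|m\|\mathbf 1_A\le\frac43\|n\|$, so $\mathbb E\|\zeta\|^2\le2svL$. The second claim follows from $e^y\le1+2y$ on $[0,1]$. ∎

**Lemma 3 (Noise Control).** Let $g_t$ be adapted, with conditional means $m_t$, and put $\zeta_t=\mathsf{rclip}(g_t)-m_t$. Let $s_t$ be deterministic with $v\sum_{t\le T}s_t\le\Gamma^2L$. Let $\chi_t\in\{0,1\}$ and $u_t$ be predictable. Suppose that whenever $\chi_t=1$, we have $\|u_t\|\le1$, $\|m_t\|\le\Gamma/(4L)$, and conditional covariance of $g_t$ at most $s_t\Sigma$. With probability at least $1-\delta$, for all $t\le T$,
$$\sum_{j\le t}\chi_j\langle u_j,\zeta_j\rangle\le R,\qquad\sum_{j\le t}\chi_j\|\zeta_j\|^2\le R^2.$$

*Proof.* Put $q_j=s_jv/\Gamma^2$, so that $\sum_jq_j\le L$. By Lemma 2, the exponentials of
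$$\sum_{j\le t}\Big(\frac{\chi_j\langle u_j,\zeta_j\rangle}{2\Gamma}-19q_j\Big)\quad\text{and}\quad\sum_{j\le t}\Big(\frac{\chi_j\|\zeta_j\|^2}{2\Gamma^2L}-2q_j\Big)$$
are supermartingales. By Ville's inequality, each ever exceeds $e^L$ with probability at most $\delta/2$. Outside these events, the sums in the statement are at most $40\Gamma L$ and $6\Gamma^2L^2$. ∎

## B Analysis of the Bias: Proof of Theorem 1

**Upper bounds.** For (a), equation (3) gives $\|\mathsf{rclip}\|\le\Gamma$. We have $X-\mathsf{rclip}(X)=Q_\theta X$ and $\mathbb E\theta\le\|\Sigma\|_F^2/(4\Gamma^2)$. Apply Lemma 1 with $n=X$ and $s=1$.

For (b), use $1-\min\{1,\Gamma/\|x\|\}\le\|x\|/(4\Gamma)$, as in [2]. The bias along a unit vector $u$ is at most $\mathbb E[|\langle u,X\rangle|\|X\|]/(4\Gamma)\le N(\Sigma)/(4\Gamma)$. This bound is invariant under rotations of $\Sigma$.

For (c), clip coordinate $i$ at $\tau_i=\Gamma\sqrt{\lambda_i/\mathrm{Tr}\,\Sigma}$. Its bias is at most $\lambda_i/(4\tau_i)$, and the vector of these bounds has norm $\mathrm{Tr}\,\Sigma/(4\Gamma)$.

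**Lower bounds in (a) and (c).** Put $\tau_i=\sup_x|\psi(x)^{(i)}|$. Choose $a_i>0$ with $\sum_i\lambda_i/a_i^2\le1$, and $u_i\ge0$ with $\sum_iu_i^2=1$. For a sign vector $\varepsilon$, let $X=\varepsilon_ia_ie_i$ with probability $\lambda_i/a_i^2$ for each $i$, and let $X=0$ otherwise. Then $\mathbb EXX^\top=\Sigma$.

Pair the bias with the unit vector $\sum_j\varepsilon_ju_je_j$ and average over uniform signs. The terms involving $\psi(0)$ vanish, as do the terms $\varepsilon_j\psi(\varepsilon_ia_ie_i)^{(j)}$ with $j\ne i$. Hence
$$\mathrm{bias}(\psi;\Sigma)\ge\sum_i\frac{\lambda_i}{a_i^2}\,u_i(a_i-\tau_i).$$
For (a), take $a_i=2\Gamma$ and $u_i=\lambda_i/\|\Sigma\|_F$, and use $\tau_i\le\Gamma$. For (c), take $u_i=\sqrt{\lambda_i/\mathrm{Tr}\,\Sigma}$ and $a_i=2\Gamma u_i$. A coordinatewise map has $\sum_i\tau_i^2\le\Gamma^2$, so $\sum_iu_i\tau_i\le\Gamma$, which gives the claim.

**Lower bound in (b).** Define
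$$z_\varepsilon(a)=\frac a{\sqrt{\mathrm{Tr}\,\Sigma}}\Big(\sqrt{\lambda_1}\,e_1+\sum_{i\ge2}\varepsilon_i\sqrt{\lambda_i}\,e_i\Big).$$
For $a^2\ge\mathrm{Tr}\,\Sigma$, let $P_a$ return $z_\varepsilon(a)$, with uniform signs, with probability $\mathrm{Tr}\,\Sigma/a^2$, and return zero otherwise. Its second moment is $\Sigma$ and its mean is $(N(\Sigma)/a)e_1$.

Take $a=2\Gamma$. A direction-preserving map into the ball multiplies each $z_\varepsilon(a)$ by at most $1/2$. Its bias along $e_1$ is therefore at least $N(\Sigma)/(4\Gamma)$.

For an arbitrary $\psi$, let $\bar\psi(x)=\mathbb E_U U^\top\psi(Ux)$, with $U$ Haar distributed on $O(d)$. This map takes values in the ball and commutes with $O(d)$, so it is direction-preserving. Jensen's inequality gives $\mathrm{bias}(\bar\psi;\Sigma)\le\sup_U\mathrm{bias}(\psi;U\Sigma U^\top)$. ∎

## C Analysis of Ridge-Clipped SGD

Write $D_t=\|x_t-x^*\|$, $\Delta_t=F(x_t)-F(x^*)$ and $\zeta_t=\mathsf{rclip}(g(x_t;\xi_t))-\nabla F(x_t)$. Let $\mu=0$ in the merely convex case. We have $\langle\nabla F(x_t),x_t-x^*\rangle\ge\Delta_t+\mu D_t^2/2$. Nonexpansiveness of the projection and Assumption 2 give
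$$D_{t+1}^2\le(1-\mu\eta_t)D_t^2-2\eta_t(1-M\eta_t)\Delta_t+2\eta_t\langle\zeta_t,x^*-x_t\rangle+2\eta_t^2(G^2+\|\zeta_t\|^2).\tag{5}$$

### C.1 Proof of Theorem 2

Put $Z_t=(t+\gamma-1)D_t$ and $Z=10R/\mu=400\Gamma L/\mu$. We apply Lemma 3 with
$$\chi_t=\mathbf 1\{Z_t\le Z\},\qquad u_t=\frac{(t+\gamma)(x^*-x_t)}{2Z},\qquad s_t=1+\frac{\alpha Z^2}{(t+\gamma-1)^2}.$$
When $\chi_t=1$, we have $\|u_t\|\le1$, and (2) gives $\|\nabla F(x_t)\|\le MZ/\gamma\le\Gamma/(4L)$. The choices of $\Gamma$ and $\gamma$ also give
$$v\sum_ts_t\le vT+2\alpha vZ^2/\gamma\le\Gamma^2L.$$
So the lemma applies, and we work on its event.

Since $\eta_t\le1/M$, multiplying (5) by $(t+\gamma)^2$ gives
$$Z_{t+1}^2\le Z_t^2+\frac{8Z}\mu\langle u_t,\zeta_t\rangle+\frac8{\mu^2}\|\zeta_t\|^2.$$
Initially $Z_1\le\gamma D\le R/\mu$. If $\chi_1=\dots=\chi_t=1$, summing yields $Z_{t+1}^2\le(1+80+8)R^2/\mu^2\le Z^2$. By induction $D_{T+1}\le Z/(T+\gamma)$. Substituting $\Gamma$ completes the proof. ∎

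### C.2 Proof of Theorem 3

Apply Lemma 3 with $\chi_t=\mathbf 1\{D_t\le2D\}$, $u_t=(x^*-x_t)/(2D)$ and $s_t=1$. Its hypotheses follow from (2) and the choice of $\Gamma$. On its event, if $\chi_1=\dots=\chi_t=1$, summing (5) gives
$$D_{t+1}^2+\eta\sum_{j\le t}\Delta_j\le D^2+4\eta DR+2\eta^2(G^2T+R^2)\le3D^2.$$
By induction this holds for $t=T$. Convexity gives $F(\hat x_T)-F(x^*)\le3D^2/(\eta T)$, and substituting $\eta$ gives the stated bound. ∎

### C.3 Proof of the Upper Bound in Theorem 5

Let $S_t=\sum_{j\le t}(\mathsf{rclip}(X_j)-m)$. Apply Lemma 3 with $\chi_t=\mathbf 1\{\|S_{t-1}\|\le3R\}$, $u_t=S_{t-1}/(3R)$ and $s_t=1$. On its event, induction gives
$$\|S_t\|^2=\sum_{j\le t}\big(2\langle S_{j-1},\zeta_j\rangle+\|\zeta_j\|^2\big)\le7R^2.$$
The error is therefore at most $3R/T$. ∎

## D Lower Bounds

We use laws with rare spikes, as in the scalar lower bounds of [14]. Throughout, $T\ge L^2$ and $c_0=10^{-5}$.

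**Lemma 4 (Rare Bursts).** For $\rho>0$ and $1\le l\le L/40$, put
$$k=\lfloor L/(40l)\rfloor,\qquad a=T\rho l/L,\qquad p=c_0e^{-2l}k/T.$$
Then $ka\ge T\rho/80$, $pa\le c_0\rho$ and $pa^2\le c_0\,l\,e^{-2l}\,T\rho^2/L$. Moreover, with probability greater than $2\delta$, a sequence of $T$ independent Bernoulli($p$) trials has exactly $k$ successes, all in its first $\lfloor T/2\rfloor$ trials.

*Proof.* The inequalities follow from $L/(80l)\le k\le L/(40l)$. The probability equals
$$\binom{\lfloor T/2\rfloor}kp^k(1-p)^{T-k}\ge\Big(\frac{Tp}{3k}\Big)^ke^{-2Tp}\ge e^{-k(2l+13)}\ge e^{-3L/8}.$$
This exceeds $4e^{-L}=2\delta$, because $L\ge40$. ∎

**Lemma 5 (Accuracy Forces Shrinkage).** In the setting of Lemma 4, suppose $\rho\le G$ and $r(\psi)\le\rho/2000$. If $\|z\|=a$ and $p\,z^\top\Sigma^{-1}z\le1$, then $\|\psi(z)-\psi(0)\|\le a/10$.

*Proof.* Write $r=r(\psi)$. The point mass at zero gives $\|\psi(0)\|\le r$. The law with mass $p$ at $z$ and the rest at zero belongs to $\mathcal P$. Under this law, exactly $k$ samples equal $z$ with probability greater than $\delta$. Consequently
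$$\Big\|\psi(0)+\frac kT\big(\psi(z)-\psi(0)\big)-pz\Big\|\le r.$$
It follows that $\|\psi(z)-\psi(0)\|\le2Tr/k+c_0a\le(160r/\rho+c_0)a\le a/10$. ∎

**The axis construction.** Suppose $\mathrm{Tr}\,\Sigma\le\nu L/80$. Put
$$\rho=\sqrt{\nu L/T},\qquad l_i=\ln(e\nu/\lambda_i),\qquad J=\{i:l_i\le L/40\}.$$
For $i\in J$, let $(k_i,a_i,p_i)$ be given by Lemma 4 with $l=l_i$. Put $\beta_i=\lambda_i/a_i=\rho\lambda_i/(\nu l_i)$ and $\beta=\sum_{i\in J}\beta_ie_i$. Then
$$p_ia_i^2\le c_0\lambda_i,\qquad\sum_{i\in J}\frac{\beta_i}{a_i}\le\frac{L\,\mathrm{Tr}\,\Sigma}{T\nu}\le1,\qquad\frac{\rho^2}2\le\|\beta\|^2\le\rho^2.\tag{6}$$
The first bound uses $\lambda_i=\nu e^{1-l_i}$. The last follows from (1), because $\sum_{i\notin J}\lambda_i^2/l_i^2\le40\nu\,\mathrm{Tr}\,\Sigma/L\le\nu^2/2$.

### D.1 Proof of Theorem 5(a) and (b)

**The trace term.** This step is classical. Draw $m\sim\mathcal N(0,\Sigma/T)$ and then sample from $\mathcal N(m,\Sigma)$. The posterior is Gaussian with covariance $\Sigma/(2T)$.

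By Anderson's inequality, the centered ball has the largest Gaussian mass among balls of a given radius. A centered Gaussian $V$ satisfies $\mathbb E\|V\|^4\le3(\mathbb E\|V\|^2)^2$. The Paley–Zygmund inequality therefore shows that any estimator has squared error at least $\mathrm{Tr}\,\Sigma/(8T)$ with probability at least $3/16$. Since $\mathbb P(\|m\|>G)\le1/16$ and $\delta<1/8$, we obtain $r(\psi)^2\ge\mathrm{Tr}\,\Sigma/(8T)$.

**Part (a).** By the trace bound, we may assume $\mathrm{Tr}\,\Sigma\le\nu L/80$ and use the axis construction. The condition on $T$ gives $\rho\le G$. Suppose $r(\psi)\le\rho/2000$. By Lemma 5,
$$\|\psi(\pm a_ie_i)-\psi(0)\|\le a_i/10\qquad(i\in J).$$

Draw uniform signs $\varepsilon$. Given them, let each sample equal $\varepsilon_ia_ie_i$ with probability $\beta_i/a_i$ for $i\in J$, and zero otherwise. This law lies in $\mathcal P$ and has mean $m_\varepsilon=\sum_i\varepsilon_i\beta_ie_i$.

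Given $\varepsilon$, the total variance of $\hat m_\psi$ is at most $\mathrm{Tr}\,\Sigma/(100T)\le\|\beta\|^2/100$. Its conditional mean is $\psi(0)$ plus a sum of independent vectors of norms at most $\beta_i/10$. Writing $\bar m$ for its unconditional mean, we get
$$\mathbb E\|\hat m_\psi-\bar m\|^2\le\|\beta\|^2/50.$$
Hence $\|\hat m_\psi-\bar m\|\le\|\beta\|/2$ with probability at least $0.92$.

For each $\varepsilon$, at least one of $\pm m_\varepsilon$ is at distance at least $\|\beta\|$ from $\bar m$. The error is therefore at least $\|\beta\|/2\ge\rho/3$ with probability at least $0.42$. This holds for some fixed $\varepsilon$, a contradiction. Thus $r(\psi)>\rho/2000$.

**Part (b).** Put $l=\ln(ed)$ and $\rho^2=N(\Sigma)L/(lT)\le G^2$. By the trace bound, we may assume $\mathrm{Tr}\,\Sigma\le N(\Sigma)L/(40l)$. Since $N(\Sigma)\le\mathrm{Tr}\,\Sigma$, this forces $l\le L/40$.

Take $(k,a,p)$ from Lemma 4, and $z=z_\varepsilon(a)$ from Appendix B. Then
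$$p\,z^\top\Sigma^{-1}z=pa^2d/\mathrm{Tr}\,\Sigma\le c_0e^{-2l}d\le1.$$
If $r(\psi)\le\rho/2000$, Lemma 5 and $\psi(0)=0$ show that $\psi$ multiplies each $z_\varepsilon(a)$ by a scalar of modulus at most $1/10$.

We have $a^2=TN(\Sigma)l/L\ge\mathrm{Tr}\,\Sigma$, so $P_a$ is defined. It has mean $\rho e_1$ and lies in $\mathcal P$. Under $P_a$, however, $\mathbb E|\hat m_\psi^{(1)}|\le\rho/10$. The error is then at least $\rho/2$ with probability at least $4/5$, a contradiction. ∎

### D.2 Proof of Theorem 4

Use the axis construction. As $T\to\infty$, we have $\rho\to0$ and $a_i\to\infty$. We take $T$ large enough, independently of $\psi$, that $\rho\le\min\{G,\lambda_d\}$, every $a_i\ge16$, and the probabilities assigned below sum to at most one.

Sign-equivariance gives $\psi(0)=0$ and scalars $w_i,w_i'$ with
$$\psi(\pm a_ie_i)=\pm w_ia_ie_i,\qquad\psi(\pm e_i)=\pm w_i'e_i.$$
Put $w_0=D/(20T\rho)$.

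**Case 1: some $i\in J$ has $w_i\ge w_0$ and $w_i'\le20w_i$.** Let $F(x)=c_0\rho\,(x^{(i)})_+$ and $x^*=0$. The oracle draws $U$ uniformly from $[0,1]$ and returns

- $-a_ie_i$, if $U\le p_i$;
- $e_i$, if $1-U\le p_ia_i+c_0\rho\mathbf 1\{x^{(i)}>0\}$;
- zero otherwise.

Its mean is a subgradient. Its second moment is supported on $e_i$, where it is at most $c_0\lambda_i+2c_0\rho\le\lambda_i$.

By Lemma 4, with probability greater than $2\delta$ there are exactly $k_i$ outputs $-a_ie_i$, all in the first half. Condition on their times. The expected number of rounds with $1-U\le2c_0\rho$ is then at most $3c_0T\rho$. So with conditional probability at least $1/2$, there are at most $6c_0T\rho$ outputs $e_i$.

Each output $-a_ie_i$ raises $x^{(i)}$ by $a_iw_i$, and each output $e_i$ lowers it by at most $20w_i$. Thus, with probability greater than $\delta$,
$$\hat x_T^{(i)}\ge\tfrac12k_ia_iw_i-120c_0T\rho w_i\ge\frac{T\rho w_i}{200}\ge\frac D{4000}.$$
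On this event $F(\hat x_T)-F(x^*)\gtrsim D\rho$.

**Case 2: there is no such $i$.** Call $i\in J$ *slow* if $w_i<w_0$. Every other $i\in J$ has $w_i'>20w_i>0$. Let
$$x^*=\frac{D\beta}{\|\beta\|},\qquad F(x)=\frac14\sum_{i\in J}\beta_i\big(x^{*(i)}-x^{(i)}\big)_+ .$$
The oracle first draws one vector, independently of $x$:

- for each slow $i$, it draws $-a_ie_i$ with probability $\beta_i/(4a_i)$;
- for each other $i\in J$, it draws $-a_ie_i$ with probability $\beta_i/(2a_i)$ and $e_i$ with probability $\beta_i/4$;
- otherwise it draws zero.

A draw along $e_i$ is returned if $x^{(i)}<x^{*(i)}$ and is replaced by zero otherwise. The mean is a subgradient. The second moment is diagonal, with entries at most $\lambda_i/2+\beta_i/4\le\lambda_i$.

We claim that $\mathbb P(\hat x_T^{(i)}>x^{*(i)}/2)\le1/5$ for each $i\in J$. For slow $i$, the expected total upward movement is at most $T\beta_iw_0/4\le x^{*(i)}/80$, so Markov's inequality suffices.

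For any other $i$, the successive draws along $e_i$ are i.i.d. Each moves the coordinate up by $a_iw_i$ with probability $\pi=2/(a_i+2)$, and otherwise down by more than $20w_i$. The coordinate can become positive only if the running fraction of upward moves exceeds $b=20/(a_i+20)$. These fractions form a nonnegative reverse martingale with mean $\pi$. Doob's maximal inequality bounds the probability of this event by $\pi/b\le1/5$, which proves the claim.

Give coordinate $i$ the weight $\beta_ix^{*(i)}$. The weights sum to $D\|\beta\|$. By the claim and Markov's inequality, with probability at least $3/5$ the coordinates with $\hat x_T^{(i)}\le x^{*(i)}/2$ carry at least half of this weight. On that event, by (6),
$$F(\hat x_T)-F(x^*)\ge\frac{D\|\beta\|}{16}\gtrsim D\sqrt{\frac{\nu L}T}.\qquad∎$$
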